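# AN ELEMENTARY CONVERGENCE PROOF FOR A NON-INTERIOR CONTINUATION METHOD FOR $P_0$-NCP

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained convergence proof for Fang's non-interior continuation method for complementarity problems with a continuously differentiable $P_0$-function. If the solution set is non-empty and bounded, then the iterates are bounded and all their accumulation points yield solutions. The proof rests on one inequality and one minimization over a ball. It needs no degree theory, mountain pass theorem or theory of $P_0$-matrices. Under the original nonsingularity assumption we also prove directly that the convergence is superlinear, and quadratic if the Jacobian of the function is Lipschitz continuous.

*Keywords:* non-interior continuation method, nonlinear complementarity, $P_0$-function, bounded iterates, quadratic convergence

*MSC 2020:* 90C33, 65K05

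## 1. Introduction

Let $f\colon\mathbb R^n\to\mathbb R^n$ be a continuously differentiable $P_0$-function. This assumption is in force in the whole paper. The problem $P_0$-NCP$(f)$ asks for a point of the set

$$\Theta:=\{x\in\mathbb R^n:\ x\ge0,\ f(x)\ge0,\ x^\top f(x)=0\}.\tag{1}$$

Fang [4] proposed to solve it by a Newton-type method built on a smoothing symmetric perturbed minimum function (SSPM-function). The method follows the scheme of Qi, Sun, and Zhou [10] and treats the smoothing parameter $\mu$ through the equation $\mathrm e^\mu-1=0$, as in Jiang [8]. The main theorem [4, Theorem 4.4] says that if $\Theta$ is non-empty and bounded, then the iterates have an accumulation point, and every such point yields a solution. Its companion [4, Theorem 4.6] gives the rate of convergence under a nonsingularity assumption.

The difficult point is that the iterates stay bounded as $\mu\to0$. The argument in [4] uses a level-set lemma, stated there without proof, which applies only while $\mu$ stays away from zero (see Remark 4.3). For related methods the difficulty has long been resolved, but the complete arguments known to us use one of two tools. Facchinei and Kanzow [3] use the mountain pass theorem. Gowda and Tawhid [5] and Ravindran and Gowda [12] use degree theory for limits of injective maps. The closest convergence theorems for algorithms are those of Sun [14] and of Huang, Han, Xu, and Zhang [7], who also assume a non-empty bounded solution set.

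We prove both theorems of [4] with the algorithm and the hypotheses unchanged. The simplifications are as follows.

(i) Boundedness as $\mu\to0$ is obtained by minimizing a residual over a closed ball. The mountain pass theorem and degree theory are replaced by the fact that a gradient vanishes at an interior minimum.

(ii) The $P_0$-property is used once, to prove inequality (4). Injectivity, nonsingularity of the Jacobian and coercivity all follow from it, with no appeal to principal minors.

(iii) One bound on a directional derivative serves both for the line search and for the convergence of the merit function.

(iv) The local rates come from Taylor's formula and an identity for the Euclidean norm, so no results on semi-smooth functions are needed.

The main point is (i). The device is borrowed from a textbook proof of the inverse function theorem [13, Theorem 2-11]; we have not seen it used for the present purpose. Other borrowed ideas are credited where they occur. The proofs use only calculus and compactness in $\mathbb R^n$.

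Section 2 studies the SSPM-function, Section 3 recalls the algorithm and shows that it is well-defined, and Section 4 proves the convergence theorems. Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, a prime for the Jacobian, and $z=(\mu,x)$ for a point of $\mathbb R\times\mathbb R^n$. For $0\ne h\in\mathbb R^n$ we put

$$m(h):=\min\{|h_i|:\ h_i\neq0\}>0.$$

## 2. Preliminaries and the SSPM-function

### 2.1. Preliminaries

**Definition 2.1.** The map $f$ is a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\ge0$.

**Definition 2.2** ([2])**.** The *generalized Jacobian* $\partial G(z^*)$ of a locally Lipschitz map $G$ is the convex hull of all limits of matrices $G'(z^j)$, where $z^j\to z^*$ and $G$ is differentiable at each $z^j$.

### 2.2. The SSPM-function and its properties

The SSPM-function of [4] is

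$$\varphi(\mu,a,b):=(1+2\mu)(a+b)-\sqrt{(a-b)^2+4\mu^2}.\tag{2}$$

For $z=(\mu,x)$ put

$$\Phi_\mu(x):=\big(\varphi(\mu,x_i,f_i(x))\big)_{i=1}^n,\qquad G(z):=\begin{pmatrix}\mathrm e^\mu-1\\ \Phi_\mu(x)\end{pmatrix},\qquad \Psi(z):=\|G(z)\|^2.\tag{3}$$

The map $G$ is locally Lipschitz on $\mathbb R\times\mathbb R^n$ and continuously differentiable where $\mu>0$. Since $\varphi(0,a,b)=2\min\{a,b\}$, the zero set of $\Phi_0$ is $\Theta$, and that of $G$ is $\{0\}\times\Theta$.

Smoothings of this kind are known to turn $P_0$-functions into $P$-functions; see, e.g., [6, Lemma 3.1]. We use a quantitative form of this fact. The comparison sequence in the proof of (ii) below comes from [3].

**Lemma 2.3.** *For $\mu>0$ and $x\ne y$,*

$$\|\Phi_\mu(x)-\Phi_\mu(y)\|\ge2\mu\,m(x-y).\tag{4}$$

*Consequently:*

(i) *For $\mu>0$, the map $\Phi_\mu$ is injective, and $\Phi_\mu'(x)$ and $G'(\mu,x)$ are nonsingular for every $x$.*

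(ii) *If $\{\mu_k\}$ lies in a compact subset of $(0,\infty)$ and $\{\Phi_{\mu_k}(x^k)\}$ is bounded, then $\{x^k\}$ is bounded.*

*Proof.* The square root in (2) is 1-Lipschitz in $a$ and in $b$, so $\varphi(\mu,a,b)-2\mu a$ is nondecreasing in both. Take $i$ from Definition 2.1. After interchanging $x$ and $y$ if necessary, we have $x_i>y_i$ and $f_i(x)\ge f_i(y)$. Hence the $i$th component of $\Phi_\mu(x)-\Phi_\mu(y)$ is at least $2\mu(x_i-y_i)$, which gives (4).

(i) Injectivity is immediate. For $h\neq0$, apply (4) to $x+th$ and $x$, divide by $t$, and let $t\downarrow0$. This gives $\|\Phi_\mu'(x)h\|\ge2\mu\,m(h)>0$. The matrix $G'(\mu,x)$ is block triangular with diagonal blocks $\mathrm e^\mu$ and $\Phi'_\mu(x)$, so it is nonsingular too.

(ii) Suppose not. Pass to a subsequence along which each coordinate of $x^k$ either is bounded or tends to infinity in modulus, with at least one of the second kind. Let $y^k$ be $x^k$ with the coordinates of the second kind set to zero. Then $\{y^k\}$ is bounded, hence so is $\{\Phi_{\mu_k}(y^k)\}$, while $m(x^k-y^k)\to\infty$. This contradicts (4). $\square$

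The next result handles small $\mu$ and is the key step.

**Theorem 2.4.** *Suppose that $\Theta$ is non-empty and contained in an open ball $B$. Then there is $\varepsilon>0$ such that, for all $x\in\mathbb R^n$,*

$$0<\mu\le\varepsilon,\quad\|\Phi_\mu(x)\|\le\varepsilon\quad\Longrightarrow\quad x\in B.$$

*Proof.* Let $S$ be the boundary of $B$. Since $\Phi_0$ has no zero on $S$, we have $r:=\frac14\min_S\|\Phi_0\|>0$. By uniform continuity, there is $\varepsilon\in(0,r]$ such that $\|\Phi_\mu-\Phi_0\|<r$ on $\overline B$ whenever $0<\mu\le\varepsilon$.

Fix such a $\mu$ and a point $x$ with $\|\Phi_\mu(x)\|\le\varepsilon$, and consider

$$g(y):=\|\Phi_\mu(y)-\Phi_\mu(x)\|,\qquad y\in\overline B.$$

By the triangle inequality, $g<2r$ on $\Theta$ and $g>2r$ on $S$. Hence $g^2$ attains its minimum over $\overline B$ at a point $y\in B$. Its gradient vanishes there:

$$\Phi_\mu'(y)^\top\big(\Phi_\mu(y)-\Phi_\mu(x)\big)=0.$$

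By Lemma 2.3 (i), the matrix is nonsingular, so $\Phi_\mu(y)=\Phi_\mu(x)$. Injectivity now gives $x=y\in B$. $\square$

## 3. The algorithm and its well-definedness

The following is Algorithm 3.1 of [4]. The right-hand side of (5) is the vector denoted there by $\beta(z)\bar z$.

**Algorithm 3.1.**

*Step 0.* Take $\delta,\sigma\in(0,1)$ and any $z^0=(\mu_0,x^0)$ with $\mu_0>0$. Put $\eta:=1+\sqrt{\Psi(z^0)}$ and take $\gamma\in(0,1)$ with $\gamma\mu_0\eta<\frac12$. Set $k:=0$ and write

$$c:=\sigma(1-2\gamma\mu_0\eta)\in(0,1),\qquad\tau(z):=\gamma\mu_0\min\{1,\Psi(z)\}.$$

*Step 1.* Stop if $\Psi(z^k)=0$.

*Step 2.* Compute $d(z^k)$, where $d(z)$ denotes the solution of

$$G(z)+G'(z)d(z)=\big(\mathrm e^{\mu}\tau(z),\,0\big)\in\mathbb R\times\mathbb R^n.\tag{5}$$

*Step 3.* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which

$$\Psi\big(z^k+\lambda d(z^k)\big)\le(1-c\lambda)\Psi(z^k).\tag{6}$$

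*Step 4.* Put $z^{k+1}:=z^k+\lambda_kd(z^k)$, increase $k$ by one and return to Step 1.

By Lemma 2.3 (i), $d$ is defined and continuous where $\mu>0$. In the manner of [10] and [4], we show that the iterates stay in the set

$$\Omega:=\{z=(\mu,x):\ \mu>0,\ \mu\ge\tau(z),\ \Psi(z)\le\Psi(z^0)\}.$$

For $z\in\Omega$ we have $0<\mathrm e^\mu-1\le\sqrt{\Psi(z)}$, hence $\mathrm e^\mu\le\eta$, and also $\tau(z)\le\gamma\mu_0\sqrt{\Psi(z)}$. Multiplying (5) by $2G(z)^\top$ therefore gives

$$\Psi'(z)d(z)=-2\Psi(z)+2(\mathrm e^\mu-1)\mathrm e^\mu\tau(z)\le-2(1-\gamma\mu_0\eta)\Psi(z)\le-\Psi(z).\tag{7}$$

**Theorem 3.2.** *Algorithm 3.1 produces an infinite sequence $\{z^k=(\mu_k,x^k)\}\subset\Omega$. The values $\Psi(z^k)$ decrease, and*

$$\mu_{k+1}\ge\tau(z^k)\qquad(k\ge0).\tag{8}$$

*Proof.* Clearly $z^0\in\Omega$. Let $z^k\in\Omega$. Then $\Psi(z^k)>0$, so the algorithm does not stop. By (7) and $c<1$, inequality (6) holds for all small $\lambda>0$. Thus $\lambda_k$ exists and $\Psi(z^{k+1})<\Psi(z^k)$. The first row of (5) gives

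$$\mu_{k+1}=\mu_k+\lambda_k\big(\mathrm e^{-\mu_k}-1+\tau(z^k)\big).\tag{9}$$

Since $\mathrm e^{-\mu}-1\ge-\mu$, we obtain $\mu_{k+1}\ge(1-\lambda_k)\mu_k+\lambda_k\tau(z^k)\ge\tau(z^k)>0$. As $\tau(z^k)\ge\tau(z^{k+1})$, it follows that $z^{k+1}\in\Omega$. $\square$

## 4. Convergence analysis

From now on $\{z^k\}$ is the sequence produced by Algorithm 3.1. The first lemma needs no assumption on $\Theta$. Its proof is the usual argument for Armijo's rule (cf. [1, Section 1.2]).

**Lemma 4.1.** *We have $\Psi(z^k)\to0$. In particular, every accumulation point of $\{z^k\}$ is a zero of $G$.*

*Proof.* Suppose that $\Psi(z^k)\downarrow\Psi_*>0$. Since $z^k\in\Omega$,

$$0<\gamma\mu_0\min\{1,\Psi_*\}\le\mu_k\le\ln\eta,\qquad\|\Phi_{\mu_k}(x^k)\|^2\le\Psi(z^0).$$

By Lemma 2.3 (ii), a subsequence of $\{z^k\}$ converges. Its limit $\hat z$ lies in $\Omega$, and $\Psi(\hat z)=\Psi_*$.

By (6), $c\lambda_k\Psi_*\le\Psi(z^k)-\Psi(z^{k+1})$, so $\lambda_k\to0$. Hence, for large $k$, the trial step $t_k:=\lambda_k/\delta$ was rejected:

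$$\frac{\Psi(z^k+t_kd(z^k))-\Psi(z^k)}{t_k}>-c\,\Psi(z^k).$$

Near $\hat z$, both $\Psi'$ and $d$ are continuous. By the mean value theorem, the left-hand side tends to $\Psi'(\hat z)d(\hat z)$ along the subsequence. Thus $\Psi'(\hat z)d(\hat z)\ge-c\Psi_*>-\Psi(\hat z)$, contrary to (7). $\square$

**Theorem 4.2** (Global convergence)**.** *Let $f$ be a continuously differentiable $P_0$-function, and let $\Theta$ be non-empty and bounded. Then $\{z^k\}$ is bounded, and so has an accumulation point. Every accumulation point $z^*=(\mu_*,x^*)$ satisfies $G(z^*)=0$, that is, $\mu_*=0$ and $x^*\in\Theta$.*

*Proof.* By Theorem 3.2 and Lemma 4.1, we have $0<\mu_k\to0$ and $\Phi_{\mu_k}(x^k)\to0$. Take an open ball $B\supset\Theta$. By Theorem 2.4, $x^k\in B$ for all large $k$. The assertion about accumulation points is part of Lemma 4.1. $\square$

**Remark 4.3.** Coercivity for $\mu$ bounded away from zero cannot replace Theorem 2.4. For $n=1$ and $f\equiv-1$, Lemmas 2.3 and 4.1 hold, but $\Theta=\emptyset$, so $\{z^k\}$ has no accumulation point. Thus the hypothesis on $\Theta$ has to enter the proof. The argument printed for [4, Theorem 4.4] does not use it.

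We turn to the rate of convergence. The outline is the familiar one from [9], [10], [11]. The estimate usually taken from the theory of semi-smooth functions is proved directly in the next lemma.

**Lemma 4.4.** *Let $G(z^*)=0$ and put $R(z):=G(z)-G'(z)(z-z^*)$. As $z\to z^*$ with $\mu>0$, we have $\|R(z)\|=o(\|z-z^*\|)$. If $f'$ is Lipschitz continuous near $x^*$, then $\|R(z)\|=O(\|z-z^*\|^2)$.*

*Proof.* For a map $q$, write $R_q(z):=q(z)-q(z^*)-q'(z)(z-z^*)$, so that $R=R_G$. By Taylor's formula, $R_q$ obeys the first estimate if $q'$ is continuous near $z^*$, and the second if $q'$ is Lipschitz there.

The components of $G$ are $\mathrm e^\mu-1$ and functions of the form $p-\|w\|$, where

$$p(z)=(1+2\mu)(x_i+f_i(x)),\qquad w(z)=(x_i-f_i(x),\,2\mu)\in\mathbb R^2.$$

Taylor's formula covers $\mathrm e^\mu-1$, $p$ and $w$. It also covers $\|w\|$ if $w(z^*)\ne0$. If $w(z^*)=0$, put $u:=w(z)/\|w(z)\|$. Then

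$$R_{\|w\|}(z)=u^\top w(z)-u^\top w'(z)(z-z^*)=u^\top R_w(z),$$

so $|R_{\|w\|}(z)|\le\|R_w(z)\|$. $\square$

**Theorem 4.5** (Local convergence)**.** *Let $f$ be a continuously differentiable $P_0$-function. Let $z^*=(\mu_*,x^*)$ be an accumulation point of $\{z^k\}$ such that every $V\in\partial G(z^*)$ is nonsingular. Then:*

(i) *$\lambda_k=1$ whenever $z^k$ is close enough to $z^*$.*

(ii) *The whole sequence converges to $z^*$, with*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\mu_{k+1}=o(\mu_k).$$

(iii) *If, in addition, $f'$ is Lipschitz continuous near $x^*$, then*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad\mu_{k+1}=O(\mu_k^2).$$

*Proof.* By Lemma 4.1, $G(z^*)=0$. Let $z\to z^*$ with $\mu>0$, and put $z^+:=z+d(z)$. Estimates in square brackets hold under the hypothesis of (iii).

The matrices $G'(z)$ are bounded because $G$ is locally Lipschitz. All their limit points lie in $\partial G(z^*)$ and so are nonsingular. Hence $\|G'(z)^{-1}\|=O(1)$. By the definition of $R$ and by (5),

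$$z-z^*=G'(z)^{-1}\big(G(z)-R(z)\big),\qquad z^+-z^*=G'(z)^{-1}\big((\mathrm e^\mu\tau(z),0)-R(z)\big).$$

We apply Lemma 4.4 to both identities. The first gives $\|z-z^*\|^2=O(\Psi(z))$. Since $\tau(z)\le\gamma\mu_0\Psi(z)=O(\|z-z^*\|^2)$, the second gives

$$\|z^+-z^*\|=o(\|z-z^*\|)\qquad\big[\,O(\|z-z^*\|^2)\,\big].\tag{10}$$

As $\Psi(z^+)=O(\|z^+-z^*\|^2)$, it follows that

$$\Psi(z^+)=o(\Psi(z))\qquad\big[\,O(\Psi(z)^2)\,\big].\tag{11}$$

Thus there is a ball centred at $z^*$ in which every $z$ with $\mu>0$ satisfies

$$\Psi(z^+)\le(1-c)\Psi(z),\qquad\|z^+-z^*\|\le\tfrac12\|z-z^*\|.$$

The first inequality proves (i). Some iterate lies in this ball. By the second inequality, all later ones do too, and $z^k\to z^*$. Now (10) gives the rates for $z^k$.

For large $k$, (8) reads $\gamma\mu_0\Psi(z^{k-1})\le\mu_k$. So (11) with $z=z^{k-1}$ gives $\Psi(z^k)=o(\mu_k)$ $[\,O(\mu_k^2)\,]$. Finally, (9) with $\lambda_k=1$ yields

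$$0<\mu_{k+1}=\mathrm e^{-\mu_k}-1+\mu_k+\tau(z^k)\le\tfrac12\mu_k^2+\gamma\mu_0\Psi(z^k),$$

and the rates for $\mu_k$ follow. $\square$

## 5. Conclusions

Both convergence theorems of [4] have been proved under their original hypotheses by calculus and compactness alone. Inequality (4) controls the iterates while $\mu$ stays away from zero, and the minimization in Theorem 2.4 controls them as $\mu\to0$. Degree theory has the advantage of applying to maps that are merely continuous. The Newton step here, however, already requires a nonsingular Jacobian, and together with injectivity this is enough to keep the iterates near a non-empty bounded solution set.
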